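# Orientation-free likelihood-ratio limits under semidefinite rank constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hypothesis that a positive-semidefinite $q\times q$ matrix has rank at most $q-p$. At a regular null point, the likelihood-ratio statistic has a chi-bar-square limit whose weights depend on the information operator and on the kernel of the true matrix. We ask for which information operators the kernel is irrelevant.

We first prove sharp bounds for the two extreme weights. Equality holds exactly for the elliptical operators $H\mapsto AHA+\rho\operatorname{tr}(AH)A$. In particular, the product of the two weights is largest under isotropy, and the isotropic law arises only from reduced covariances of the form $H\mapsto AHA$.

Our main result is that, for $q\ge3$, the limit is independent of the kernel in every corank if and only if the information is elliptical. Corank two alone forces this form, and so does any single corank $p\ge2$ once $q$ exceeds an explicit polynomial in $p$. Some restriction on the dimensions is necessary: the rank-one test has non-elliptical exceptions in every even dimension $q\ge4$.

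## 1. Introduction

Much of the convenience of a regular likelihood-ratio test comes from having one reference law for the whole null hypothesis. Inequality constraints usually destroy this property. The limit becomes a chi-bar-square mixture, with weights that depend on the information matrix (Chernoff, 1954; Shapiro, 1985).

For the hypotheses
$$
H_0:\ \Sigma\succeq0,\ \operatorname{rank}\Sigma\le r,\qquad H_1:\ \Sigma\succeq0,
$$
on a real symmetric $q\times q$ matrix, Concordet (2026) describes this dependence. At a point of rank $r$, the weights are determined by the compression of the inverse efficient information to the kernel of $\Sigma$, which has dimension $p=q-r$. Even at fixed information, rotating the kernel can change the critical value. That paper studies the derivative of this change and the least-favourable orientation.

We ask when the orientation has no effect at all. One sufficient condition is immediate. The operators
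$$
\mathcal E_{A,\rho}(H)=AHA+\rho\operatorname{tr}(AH)A
\tag{1.1}
$$
are familiar as asymptotic covariances of scatter estimators under elliptical sampling (Tyler, 1982), and they keep their form under compression. They include the isotropic case, whose weights were computed by Kuriki (1993) and Amelunxen and Bürgisser (2015). Necessity is less evident. A compression has of order $p^4$ parameters and its law has only of order $p^2$, so the law cannot determine the compression in general.

Our first contribution shows that it does determine the elliptical compressions, up to a change of basis. They are the equality cases of a sharp inequality for the first and last weights. The closest result is the spherical Blaschke–Santaló inequality of Gao, Hug and Schneider (2003), whose extremals are circular cones. It identifies the elliptical case when $p=2$, but no linear image of the semidefinite cone attains it when $p\ge3$. For the orthant, the analogue of our product bound follows from the Prékopa–Leindler inequality; see Lehec (2009).

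The proof adapts the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004), which Bobkov (2011) used to study the position of a symmetric convex body with maximal Gaussian measure. Our bodies are not symmetric, and the (B) inequality can fail without symmetry (Nayar and Tkocz, 2013). We show that it is restored by maximising over translations.

Our second contribution is the converse to the sufficient condition, Theorem 4.1. Its strategy comes from Banach's problem on isometric subspaces: find one round section, then conclude that all sections are round (Auerbach, Mazur and Ulam, 1935; Dvoretzky, 1959; Gromov, 1967). Here the sections are not assumed isometric, and the weight inequality replaces that assumption.

Our third contribution supplies the round section. Every covariance operator in sufficiently high dimension has an exactly elliptical compression. Dol'nikov and Karasev (2011) proved the corresponding statement for homogeneous polynomials, which covers the fully symmetric part of the operator. We treat the whole operator and obtain a polynomial bound on the dimension.

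Section 2 fixes notation and a normal form. Section 3 treats the extreme weights, and Section 4 the classification and its exceptions. Section 5 gives applications, and Section 6 states what remains open. Two auxiliary proofs are in the supplement after the references.

## 2. Framework and notation

### 2.1 Compressions and top-stratum laws

Let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices with the Frobenius inner product. Write $\mathbb S^k_+$ for the semidefinite cone and $\mathbb S^k_0$ for the traceless matrices. For $k\ge2$, conjugation by $\mathrm O(k)$ acts irreducibly on $\mathbb S_0^k$ and fixes no nonzero element. We write $\gamma$ for standard Gaussian measure on a Euclidean space and $\varphi$ for the $N(0,1)$ density.

A *covariance operator* is always self-adjoint and positive definite. If $\mathcal V$ is such an operator on $\mathbb S^q$ and $U\in\mathbb R^{q\times k}$ has full column rank, the *compression*
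$$
\mathcal V_U(H)=U^\top\mathcal V(UHU^\top)U
$$
is the covariance of $U^\top GU$ for $G\sim\mathcal N(0,\mathcal V)$. When $U$ is square, we call $\mathcal V_U$ *congruent* to $\mathcal V$.

Fix $p\ge2$ and put $d=p(p+1)/2$. For a covariance operator $\mathcal S$ on $\mathbb S^p$, let $\mathcal L(\mathcal S)$ be the law of $\|\Pi_{\mathcal C}Y\|^2$. Here $Y$ is standard Gaussian in $\mathbb S^p$ and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C=\mathcal S^{-1/2}(\mathbb S^p_+)$. Let $q_\alpha(\mathcal S)$ be its upper-$\alpha$ critical value. We have
$$
\mathcal L(\mathcal S)=\sum_{j=0}^dv_j(\mathcal S)\,\chi_j^2
$$
as a mixture. The weights are determined by the law, and $v_d$ and $v_0$ are the Gaussian measures of $\mathcal C$ and of its polar (McCoy and Tropp, 2014). The polar is $-\mathcal S^{1/2}(\mathbb S_+^p)$, so
$$
v_d(\mathcal S)=\Pr\{\mathcal S^{1/2}Y\succeq0\},\qquad v_0(\mathcal S)=v_d(\mathcal S^{-1}).
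\tag{2.1}
$$
Both are at most $1/2$.

For invertible $M$, the map $X\mapsto M^\top XM$ preserves $\mathbb S^p_+$ and carries the metric $\mathcal S^{-1}$ to the metric $(\mathcal S_M)^{-1}$. Congruent operators therefore have the same law.

Put $\mathcal V=\mathcal I_{\rm eff}^{-1}$, where $\mathcal I_{\rm eff}$ is the efficient information for $\Sigma$. Under the local asymptotic normality and localisation conditions of Concordet (2026, Theorem 3.3 and Corollary 3.6), the likelihood-ratio limit at a point of rank $q-p$ is $\mathcal L(\mathcal V_U)$, where the columns of $U$ span the kernel. We call $\mathcal V$ **orientation-free in corank $p$** if $\mathcal L(\mathcal V_U)$ is the same for all $U\in\mathbb R^{q\times p}$ of full column rank.

### 2.2 Elliptical operators and a normal form

An operator on $\mathbb S^k$ is **elliptical** if it has the form (1.1) with $A\succ0$ and $\rho>-1/k$. Direct calculation gives
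$$
(\mathcal E_{A,\rho})_U=\mathcal E_{U^\top AU,\rho},\qquad
\mathcal E_{A,\rho}^{-1}=\mathcal E_{A^{-1},-\rho/(1+k\rho)}.
\tag{2.2}
$$
Hence all $p$-dimensional compressions of $\mathcal E_{A,\rho}$ have one law, denoted $\mathcal L_{p,\rho}$. The isotropic law is $\mathcal L_{p,0}$. For $v\ne0$ we also have
$$
\operatorname{rank}\mathcal E_{A,\rho}(vv^\top)=
\begin{cases}1,&\rho=0,\\ k,&\rho\ne0.\end{cases}
\tag{2.3}
$$

The next lemma is a matrix version of the scaling of Marshall and Olkin (1968).

**Lemma 2.1 (Normal form).** *For a covariance operator $\mathcal S$ on $\mathbb S^p$, there is a unique $B\succ0$ with $\mathcal S(B)=B^{-1}$, and it depends continuously on $\mathcal S$. Relative to $\mathbb S^p=\mathbb RI\oplus\mathbb S_0^p$,*
$$
\mathcal S_{B^{1/2}}=1\oplus\mathcal T.
$$
*The operator $\mathcal S$ is elliptical with parameter $\rho$ if and only if $\mathcal T=(1+p\rho)^{-1}\mathrm{Id}$.*

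*Proof.* The function $\frac12\langle B,\mathcal SB\rangle-\log\det B$ has positive-definite Hessian. It tends to infinity at the boundary of the cone and at infinity. Its unique critical point solves $\mathcal S(B)=B^{-1}$, and the implicit function theorem gives continuity. The self-adjoint operator $\mathcal S_{B^{1/2}}$ fixes $I$, so it preserves $\mathbb S_0^p$.

If $\mathcal S=\mathcal E_{A,\rho}$, then $B=(1+p\rho)^{-1/2}A^{-1}$, and (2.2) gives the stated $\mathcal T$. Conversely, $1\oplus\sigma^2\mathrm{Id}=\mathcal E_{\sigma I,\rho}$ when $\sigma^2(1+p\rho)=1$, and congruence preserves this form. ∎

Define
$$
\sigma(\mathcal S)=(\det\mathcal T)^{1/\{2(d-1)\}}.
$$
For an elliptical operator, $\sigma(\mathcal S)=(1+p\rho)^{-1/2}$.

## 3. Extreme chi-bar-square weights

### 3.1 Concavity after optimal translation

**Lemma 3.1 (Translated (B) inequality).** *Let $K$ be a compact convex set with nonempty interior in a Euclidean space, and let $D\ne0$ be self-adjoint. For each real $t$, the function $z\mapsto\gamma\{e^{tD}(K+z)\}$ has a unique maximiser $z(t)$. The function*
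$$
h(t)=\log\gamma\{e^{tD}(K+z(t))\}
$$
*is real analytic and strictly concave. For standard Gaussian $Z$,*
$$
h'(0)=\operatorname{tr}D-\mathbb E\{\langle Z,DZ\rangle\mid Z\in K+z(0)\}.
\tag{3.1}
$$

The proof is in Section S1.

### 3.2 The sharp inequality

For the rest of this section, let
$$
K=\{X\in\mathbb S^p_0:\ I/\sqrt p+X\succeq0\},\qquad
w(\sigma)=\int_0^\infty\gamma(uK/\sigma)\,\varphi(u)\,du .
$$
The set $K$ is compact and convex, and has $0$ in its interior. Thus $w$ is strictly decreasing on $(0,\infty)$, with values in $(0,1/2)$.

**Theorem 3.2 (Extreme-weight inequality).** *Let $\mathcal S$ be a covariance operator on $\mathbb S^p$, and let $\sigma=\sigma(\mathcal S)$. Then*
$$
v_d(\mathcal S)\le w(\sigma),\qquad v_0(\mathcal S)\le w(1/\sigma).
\tag{3.2}
$$
*Both are equalities if $\mathcal S$ is elliptical, and both are strict otherwise. Moreover,*
$$
v_0(\mathcal S)\,v_d(\mathcal S)\le\Pr\{Y\succeq0\}^2,
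\tag{3.3}
$$
*with equality if and only if $\mathcal S(H)=AHA$ for some $A\succ0$.*

*Proof.* By congruence, we may take $\mathcal S=1\oplus\mathcal T$. Write $\mathcal T^{-1/2}=\sigma^{-1}e^D$ with $D$ self-adjoint. Then $\operatorname{tr}D=0$, and $D=0$ exactly when $\mathcal S$ is elliptical. Conditioning on the coordinate along $I/\sqrt p$ in (2.1) gives
$$
v_d=\int_0^\infty\gamma\{e^{D}(uK/\sigma)\}\varphi(u)\,du,\qquad
v_0=\int_0^\infty\gamma\{e^{-D}(u\sigma K)\}\varphi(u)\,du.
\tag{3.4}
$$
This settles the case $D=0$.

Suppose $D\ne0$, and apply Lemma 3.1 to $aK$ for any $a>0$. This set is invariant under $\mathrm O(p)$. The unique maximiser $z(0)$ is therefore fixed by $\mathrm O(p)$, and hence is zero. The second-moment operator of $Z$ given $Z\in aK$ commutes with the action, so it is scalar by irreducibility. Since $\operatorname{tr}D=0$, (3.1) gives $h'(0)=0$. Strict concavity now yields
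$$
\gamma\{e^{\pm D}(aK)\}\le e^{h(\pm1)}<e^{h(0)}=\gamma(aK).
$$
Substitution in (3.4) proves the strict form of (3.2).

For (3.3), apply Lemma 3.1 to $K$ with the identity in place of $D$. Invariance gives $z(t)=0$ for every $t$, so $t\mapsto\gamma(e^tK)$ is log-concave. In
$$
w(e^s)=\int_{\mathbb R}\gamma(e^tK)\,e^{s+t}\varphi(e^{s+t})\,dt,
$$
the integrand is jointly log-concave in $(s,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log w(e^s)$ is concave.

This function is also real analytic, because $w(\sigma)=\sigma\int_0^\infty\gamma(aK)\varphi(\sigma a)\,da$ is holomorphic where $\operatorname{Re}\sigma^2>0$. It is bounded above and nonconstant, so it is not affine on any interval. Hence
$$
w(\sigma)w(1/\sigma)\le w(1)^2=\Pr\{Y\succeq0\}^2,
$$
with equality only at $\sigma=1$. Equality in (3.3) thus means that $\mathcal S$ is elliptical with $\rho=0$. ∎

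**Corollary 3.3 (Identification from two weights).** *If $\mathcal L(\mathcal S)$ and $\mathcal L_{p,\rho}$ have the same weights $v_0$ and $v_d$, then $\mathcal S=\mathcal E_{A,\rho}$ for some $A\succ0$.*

*Proof.* Put $\sigma_0=(1+p\rho)^{-1/2}$ and $\sigma=\sigma(\mathcal S)$. Theorem 3.2 gives $w(\sigma_0)\le w(\sigma)$ and $w(1/\sigma_0)\le w(1/\sigma)$. Since $w$ is strictly decreasing, $\sigma=\sigma_0$. Equality then holds in (3.2), so $\mathcal S$ is elliptical with parameter $\rho$. ∎

## 4. Orientation-free calibration on the top stratum

### 4.1 Classification

**Theorem 4.1 (Rigidity).** *Let $2\le p<q$, and let $\mathcal V$ be a covariance operator on $\mathbb S^q$ that is orientation-free in corank $p$. Then $\mathcal V$ is elliptical in each of the following cases:*

- *(a) $p=2$;*
- *(b) $q\ge p^{54}$;*
- *(c) the common law is $\mathcal L_{p,\rho}$ for some $\rho$;*
- *(d) $p\le q-2$ and $\mathcal V$ is sufficiently close to the identity.*

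*In particular, for every $q\ge3$, an operator is orientation-free in all coranks if and only if it is elliptical.*

We prove (c) first. Cases (a) and (b) then follow from Proposition 4.2, which supplies one elliptical compression, and (d) follows from Proposition 4.4. The last assertion follows from (a) and (2.2), since in corank one the law is always $\frac12\chi_0^2+\frac12\chi_1^2$.

*Proof of (c).* By Corollary 3.3, every $p$-dimensional compression is elliptical with the same parameter $\rho>-1/p$. Hence
$$
a(v)=\{\langle vv^\top,\mathcal V(vv^\top)\rangle/(1+\rho)\}^{1/2}
$$
is a positive-definite quadratic form on each $p$-plane. It is the form given by the matrix $A$ of that compression.

Any two vectors lie in a common $p$-plane. The continuous function $a$ therefore satisfies the parallelogram law on $\mathbb R^q$, and $a(v)=v^\top Av$ for a single $A\succ0$. Working in a $p$-plane that contains $u$ and $v$, we obtain
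$$
\langle uu^\top,\mathcal V(vv^\top)\rangle=(u^\top Av)^2+\rho\,(u^\top Au)(v^\top Av).
$$
Rank-one matrices span $\mathbb S^q$, so $\mathcal V=\mathcal E_{A,\rho}$. ∎

### 4.2 Existence of an elliptical compression

**Proposition 4.2 (Elliptical compressions).** *Suppose that $p=2$ and $q\ge3$, or that $p\ge2$ and $q\ge p^{54}$. Then every covariance operator on $\mathbb S^q$ has an elliptical $p$-dimensional compression.*

*Proof for $p=2$.* We may first compress to $q=3$. For each unit vector $u$, apply Lemma 2.1 to the compression to $u^\perp$ in an orthonormal basis. The construction commutes with orthogonal changes of basis. It thus gives a continuous field of self-adjoint operators $\mathcal T_u$, acting on the two-dimensional spaces of traceless symmetric endomorphisms of $u^\perp$.

Suppose no $\mathcal T_u$ is scalar. The leading eigenspaces then form a line bundle over the two-sphere. This bundle is trivial because the sphere is simply connected, so it has a nowhere-zero section $X_u$. Each $X_u$ has one positive and one negative eigenvalue. Its positive eigenspace defines a continuous tangent line field on the sphere, contradicting the hairy ball theorem. Hence some $\mathcal T_u$ is scalar, and Lemma 2.1 applies. ∎

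The case $q\ge p^{54}$ is proved in Section S2. It also shows that, in high dimension, no information operator has a least-favourable critical value appreciably below the isotropic one.

**Corollary 4.3 (Smallest least-favourable value).** *For fixed $p\ge2$ and $0<\alpha<1/2$,*
$$
\lim_{q\to\infty}\ \inf_{\mathcal V}\ \sup_{U}\,q_\alpha(\mathcal V_U)=q_\alpha(\mathrm{Id}),
$$
*where $\mathcal V$ ranges over covariance operators on $\mathbb S^q$ and $U$ over orthonormal $p$-frames.*

*Proof.* The choice $\mathcal V=\mathrm{Id}$ gives the upper bound. Let $k>p$ and $q\ge k^{54}$. Every $\mathcal V$ has an elliptical $k$-dimensional compression, necessarily with $\rho>-1/k$. Each $p$-plane inside it has law $\mathcal L_{p,\rho}$.

In normal form, the corresponding cone is $\{uI/\sqrt p+X:u\ge0,\ X\in u\sqrt{1+p\rho}\,K\}$. It increases with $\rho$, and so does the norm of the projection onto it. The supremum is therefore at least $q_\alpha(\mathcal E_{I_p,-1/k})$. Let $k\to\infty$ and use continuity of the critical value (Concordet, 2026, Proposition 3.7). ∎

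### 4.3 Sensitivity near isotropy

Near the identity, a single critical value already detects any departure from the elliptical family.

**Proposition 4.4 (Local rigidity).** *Let $2\le p\le q-2$ and $0<\alpha<1/2$. There is $c>0$ such that, for all $\mathcal V$ near the identity,*
$$
\sup_Uq_\alpha(\mathcal V_U)-\inf_Uq_\alpha(\mathcal V_U)\ \ge\ c\inf_{A,\rho}\|\mathcal V-\mathcal E_{A,\rho}\|.
$$

*Proof.* **Differentiability.** Put $\mathcal R=\mathcal S^{-1/2}$ and $T(\mathcal R,Y)=\|\Pi_{\mathcal R\mathbb S_+^p}Y\|^2$. By Proposition 4.1 of Concordet (2026),
$$
\mathrm dT[\dot{\mathcal R}]=-2\langle\mathcal RB^*-Y,\dot{\mathcal R}B^*\rangle,
$$
where $\mathcal RB^*$ is the projection and $B^*$ is continuous in $(\mathcal R,Y)$.

With $\Theta$ uniform on the unit sphere, homogeneity gives
$$
\Pr\{T\le x\}=\mathbb E\,g\{T(\mathcal R,\Theta),x\},\qquad g(t,x)=\Pr\{t\chi_d^2\le x\}.
$$
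The function $g$ is $C^1$ on $[0,1]\times(0,\infty)$, and $\partial_tg<0<\partial_xg$ for $t>0$. Since $v_0\le1/2$, the critical value is positive. The implicit function theorem shows that $q_\alpha$ is $C^1$ in $\mathcal S$, with no level-set assumption.

**The differential at the identity.** Take $\mathcal R=\mathrm{Id}$ and $\dot{\mathcal R}(H)=\operatorname{tr}(H)I$. Writing $Y=Y_+-Y_-$ for the decomposition into positive and negative parts, we get $\mathrm dT=-2\operatorname{tr}(Y_+)\operatorname{tr}(Y_-)$. This is nonpositive, and negative for indefinite $Y$. So the differential of $q_\alpha$ at the identity is nonzero.

That differential is $\mathrm O(p)$-invariant, hence a linear combination of $D\mapsto\langle I,DI\rangle$ and $D\mapsto\operatorname{tr}D$. By scale invariance it vanishes at $D=\mathrm{Id}$. It is therefore a nonzero multiple of
$$
\ell(D)=\tfrac{p+1}2\langle I,DI\rangle-\operatorname{tr}D.
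$$

For a self-adjoint operator $D$ on $\mathbb S^q$, write $\langle H,DH\rangle=\sum D_{ijkl}H_{ij}H_{kl}$ with $D_{ijkl}=D_{jikl}=D_{klij}$. Set $(\tau D)_{ijkl}=(D_{ikjl}+D_{iljk})/2$. For an orthonormal frame $U$ and $P=UU^\top$,
$$
\ell(D_U)=\big\langle P,(\tfrac{p+1}2D-\tau D)P\big\rangle.
\tag{4.1}
$$
Since $2\tau^2=\tau+1$, the eigenvalues of $\tau$ are $1$ and $-1/2$. Thus $\frac{p+1}2-\tau$ is invertible.

**Directions with no orientation effect.** Let $\mathcal N$ be the space of those $D$ for which (4.1) does not depend on $P$. It has the same dimension as the space of quadratic forms on $\mathbb S^q$ that are constant on rank-$p$ projectors.

For $q\ge4$, the complexified space of all quadratic forms has the classical decomposition into irreducible $\mathrm O(q)$-modules
$$
[4]\oplus[2,2]\oplus2\,[2]\oplus2\,[0].
$$
These are the harmonic quartics, the Weyl tensors, two copies of $\mathbb S_0^q$ and two trivial modules. With $\zeta=e_1+ie_2$ and $\eta=e_3+ie_4$, the forms
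$$
(\zeta^\top H\zeta)^2,\qquad
(\zeta^\top H\zeta)(\eta^\top H\eta)-(\zeta^\top H\eta)^2,\qquad
\operatorname{tr}(H)\,\zeta^\top H\zeta
$$
belong to $[4]$, to $[2,2]$ and to a copy of $[2]$, respectively.

Because $2\le p\le q-2$, some coordinate $p$-plane contains $e_1,e_3$ and is orthogonal to $e_2,e_4$. All three forms are nonzero at its projector, and rotations of the $(e_1,e_2)$-plane change their values. The module of constant forms thus contains neither $[4]$ nor $[2,2]$, and contains at most one copy of $[2]$. Hence $\dim\mathcal N\le q(q+1)/2+1$.

By (2.2), $\mathcal N$ contains the tangent operators $H\mapsto BH+HB+b\operatorname{tr}(H)I$ of the elliptical family, where $B\in\mathbb S^q$ and $b\in\mathbb R$. These form a space of exactly that dimension, so they exhaust $\mathcal N$.

**Conclusion.** By the inverse function theorem, each $\mathcal V$ near the identity can be written as $\mathcal E+D$, with $\mathcal E$ elliptical and near the identity, and $D\perp\mathcal N$ small. Continuous differentiability gives, for a constant $\kappa\ne0$,
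$$
q_\alpha(\mathcal V_U)=q_\alpha(\mathcal E_U)+\kappa\,\ell(D_U)+o(\|D\|),
$$
uniformly in $U$ as $\mathcal V\to\mathrm{Id}$. The first term does not depend on $U$. The oscillation of $\ell(D_U)$ over $U$ is a norm on $\mathcal N^\perp$, so it is at least a constant multiple of $\|D\|$. ∎

### 4.4 Exceptional operators for the rank-one test

**Proposition 4.5 (Non-elliptical exceptions).** *Let $q\ge4$ be even, let $J$ be an orthogonal skew-symmetric $q\times q$ matrix, and let $0<|c|<1$. Then*
$$
\mathcal V(H)=H+c\,JHJ^\top
$$
*is orientation-free in corank $q-1$ and is not elliptical. Its common law differs from every $\mathcal L_{q-1,\rho}$.*

*Proof.* The map $H\mapsto JHJ^\top$ is an orthogonal involution, so $\mathcal V$ is a covariance operator. The orthogonal matrices $O$ that commute with $J$ satisfy $\mathcal V_O=\mathcal V$. They form the unitary group $\mathrm U(q/2)$, which is transitive on unit vectors and hence on hyperplanes. All hyperplanes therefore have the same law.

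For $v\ne0$, the matrix $\mathcal V(vv^\top)$ has rank two, so (2.3) rules out ellipticity. The last assertion follows from Theorem 4.1(c). ∎

## 5. Applications and numerical illustration

### 5.1 Models with parameter-dependent information

In a statistical model, the information usually changes when the kernel does. The lower strata connect this situation to the fixed-information problem, since all kernel orientations inside $\ker\Sigma_0$ occur arbitrarily close to a lower-rank point $\Sigma_0$.

**Corollary 5.1 (A necessary condition for a pivotal limit).** *Let $\theta_0=(\psi_0,\Sigma_0)$ be a null point with nuisance component $\psi_0$ and rank $s<r$, and let $U_s$ be an orthonormal basis of $\ker\Sigma_0$. Suppose that $\mathcal V(\theta)=\mathcal I_{\rm eff}(\theta)^{-1}$ is positive definite and continuous at $\theta_0$. Suppose also that the top-stratum law is the same at all rank-$r$ points near $\theta_0$. Then $\mathcal V(\theta_0)_{U_s}$ is orientation-free in corank $p=q-r$. If $p=2$, it is elliptical.*

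*Proof.* Let $U$ be an orthonormal $p$-frame in $\ker\Sigma_0$. For $t>0$, the matrix $\Sigma_0+t(U_sU_s^\top-UU^\top)$ is semidefinite of rank $r$, with kernel spanned by $U$. Let $t\downarrow0$. The map $\mathcal S\mapsto\mathcal L(\mathcal S)$ is weakly continuous (Concordet, 2026, Proposition 3.7), so $\mathcal L\{\mathcal V(\theta_0)_U\}$ equals the common law. For $p=2$, apply Theorem 4.1(a) in dimension $q-s\ge3$. ∎

### 5.2 A random-effects model with unequal residual covariances

Suppose that independent observations come from $g$ groups in fixed proportions $\pi_j>0$. In group $j$ they have law $\mathcal N_q(0,R_j+\Sigma)$, with $R_j\succ0$ known. The information is
$$
\mathcal I_\Sigma(H)=\tfrac12\sum_{j=1}^g\pi_j(R_j+\Sigma)^{-1}H(R_j+\Sigma)^{-1}.
$$

**Proposition 5.2.** *Let $q\ge3$, $g<q$ and $r=q-2$. The likelihood-ratio limit is the same at all rank-$r$ points if and only if $R_1,\dots,R_g$ are proportional.*

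*Proof.* If the limit is the same, then $\mathcal I_0$ is elliptical by Corollary 5.1 and (2.2). The matrix $\mathcal I_0(vv^\top)$ has rank at most $g<q$, so (2.3) shows that it has rank one. The vectors $R_j^{-1}v$ are then parallel for every $v$, and the $R_j$ are proportional.

Conversely, a linear transformation of the data reduces the proportional case to $R_j=c_jI$. Then $\mathcal I_\Sigma$ acts as a scalar on the matrices supported on $\ker\Sigma$, and the limit is $\mathcal L_{2,0}$. ∎

### 5.3 Active dimension two

For $p=2$, the set $K$ is the unit disc and $w(\sigma)=\frac12\{1-\sigma/\sqrt{1+\sigma^2}\}$. The table compares Theorem 3.2 with weights reported in Section 5 of Concordet (2026). The operators are written in orthonormal coordinates whose first axis is $I/\sqrt2$.

| $\mathcal S$ | $\sigma$ | $v_0$ | $w(1/\sigma)$ | $v_3$ | $w(\sigma)$ | $v_0v_3$ |
|---|---|---|---|---|---|---|
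| $\operatorname{diag}(1,1,1)$ | $1$ | 0.146447 | 0.146447 | 0.146447 | 0.146447 | 0.021447 |
| $\operatorname{diag}(6,2,2)$ | $1/\sqrt3$ | 0.066987 | 0.066987 | 0.250000 | 0.250000 | 0.016747 |
| $\operatorname{diag}(1,1,1/4)$ | $1/\sqrt2$ | 0.087789 | 0.091752 | 0.200249 | 0.211325 | 0.017580 |

The second row arises from profiling a residual variance. It is elliptical with $\rho=1$, so it attains (3.2) but not (3.3). The third row is not elliptical, and all the inequalities are strict.

## 6. Discussion

At fixed information, the whole sequence of semidefinite rank tests has kernel-free top-stratum limits exactly when the information is elliptical. For every other operator with $q\ge3$, the orientation dependence studied by Concordet (2026) is already present in corank two. The isotropic law is exact at a given kernel if and only if the reduced covariance there has the form $H\mapsto AHA$.

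The classification for a single corank $p\ge3$ is incomplete when $p<q<p^{54}$. In that range we have shown that any exception must have a non-elliptical common law, and that none lies near the identity when $r\ge2$. We do not know whether an exception with $r\ge2$ exists, and we have not classified those with $r=1$. The exponent $54$ has not been optimised.

# Supplement

## S1. The translated (B) inequality

### S1.1 A variance bound

For a random vector $V$, write $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$.

**Lemma S1.1.** *Let $\nu$ be standard Gaussian measure conditioned on a compact convex set $C$ with nonempty interior. Then $\operatorname{Cov}(\nu)\prec\mathrm{Id}$, and every polynomial $f$ satisfies*
$$
\operatorname{Var}_\nu f\le\tfrac12\operatorname{Var}_\nu\nabla f+|\mathbb E_\nu\nabla f|^2.
\tag{S1}
$$

The case $\mathbb E_\nu\nabla f=0$ is due to Cordero-Erausquin, Fradelizi and Maurey (2004). We follow their argument and retain the mean of the gradient.

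*Proof.* First take a probability density $e^{-W}$ with $W$ smooth and $\nabla^2W\succeq\mathrm{Id}$. Put $Lu=\Delta u-\langle\nabla W,\nabla u\rangle$. We use two known facts:

- the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ holds (Brascamp and Lieb, 1976);
- the functions $Lu$, $u\in C_c^\infty$, are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin, Fradelizi and Maurey, 2004).

Integration by parts, followed by the Poincaré inequality for each $\partial_iu$, gives
$$
\mathbb E(Lu)^2=\mathbb E\|\nabla^2u\|^2+\mathbb E\langle\nabla^2W\,\nabla u,\nabla u\rangle
\ge2\operatorname{Var}\nabla u+|\mathbb E\nabla u|^2.
$$
If $\mathbb Ef=0$, it follows that
$$
\mathbb Ef^2-\mathbb E(f+Lu)^2=2\,\mathbb E\langle\nabla f,\nabla u\rangle-\mathbb E(Lu)^2
\le\tfrac12\operatorname{Var}\nabla f+|\mathbb E\nabla f|^2.
$$
In the last step we split each gradient into its mean and its centred part, and complete both squares. Letting $Lu\to-f$ proves (S1) for this density.

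Now take $W_j=|x|^2/2+j\{\operatorname{dist}^2(\cdot,C)*\eta_j\}+\text{const}$, where $\eta_j$ is a smooth probability density supported in the ball of radius $1/j$. The middle term is smooth, convex and nonnegative. It tends to $0$ on $C$ and to infinity off $C$. Dominated convergence of moments gives (S1) for $\nu$.

In particular, the quadratic form $\mathbb E_\nu|\nabla f|^2-\operatorname{Var}_\nu f$ is nonnegative on polynomials, so $\operatorname{Cov}(\nu)\preceq\mathrm{Id}$. Suppose that $\xi=\langle e,x-\mathbb E_\nu x\rangle$ has variance one for some unit vector $e$. The quadratic form then vanishes at $\xi$, so its polarisation vanishes at $(\xi,\xi^j)$. This says that $\mathbb E\xi^{j+1}=j\,\mathbb E\xi^{j-1}$ for all $j\ge1$. Thus $\xi$ has standard Gaussian moments, which is impossible for a bounded variable. ∎

### S1.2 Proof of Lemma 3.1

The function
$$
F(t,z)=\log\gamma\{e^{tD}(K+z)\}
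=t\operatorname{tr}D+\log\int_Ke^{-|e^{tD}(y+z)|^2/2}\,dy+\text{const}
$$
is real analytic, and tends to $-\infty$ as $|z|\to\infty$ for fixed $t$. Let $\nu$ be Gaussian measure conditioned on $e^{tD}(K+z)$. Then
$$
\nabla_zF=-e^{tD}\mathbb E_\nu x,\qquad
\nabla_z^2F=e^{tD}\{\operatorname{Cov}(\nu)-\mathrm{Id}\}e^{tD}\prec0.
$$
So the maximiser $z(t)$ exists and is unique, it is analytic in $t$, and $\mathbb E_\nu x=0$ there. Differentiating $h(t)=F(t,z(t))$ gives (3.1).

Since $\nabla_zF$ vanishes at $z(t)$, $h''(t)$ is the second derivative at $s=0$ of $F\{t+s,z(t)+sz'(t)\}$. Put $b=e^{tD}z'(t)$ and $f(x)=\langle x,Dx\rangle+\langle b,x\rangle$. Uniformly on the support of $\nu$,
$$
\tfrac12|e^{sD}(x+sb)|^2=\tfrac12|x|^2+sf(x)+s^2\big\{|Dx|^2+2\langle b,Dx\rangle+\tfrac12|b|^2\big\}+O(s^3).
$$
Using $\mathbb E_\nu x=0$, we obtain
$$
h''(t)=\operatorname{Var}_\nu f-2\,\mathbb E_\nu|Dx|^2-|b|^2.
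$$
The gradient $\nabla f=2Dx+b$ has mean $b$ and variance $4\,\mathbb E_\nu|Dx|^2$. Hence (S1) gives $h''(t)\le0$.

If $h$ were not strictly concave, it would be affine on an interval, and hence on $\mathbb R$ by analyticity. Since $h\le0$, it would be constant. But $D$ has an eigenvalue $\lambda\ne0$, and the width of $e^{tD}(K+z(t))$ along its eigenvector tends to zero as $t\lambda\to-\infty$. Thus $h(t)\to-\infty$ in that direction, a contradiction. ∎

## S2. Elliptical compressions in high dimension

We prove Proposition 4.2 for $q\ge p^{54}$. Set
$$
n=d(d+1)/2,\qquad m=2np,\qquad N=2n^2m^2.
$$
Since $n\le p^4/2$, we have $N\le p^{18}$, and so $q\ge N^3$. For a frame $U$, write $Q_U(H)=\langle H,\mathcal V_UH\rangle$. We shall find an orthonormal $p$-frame for which $Q_U$ is a linear combination of $\operatorname{tr}H^2$ and $(\operatorname{tr}H)^2$.

Three classical results are used.

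1. **Borsuk–Ulam theorem for products** (Fadell and Husseini, 1988). Let $g_1,\dots,g_M$ be continuous real functions on $(S^{q-1})^N$, each even or odd in each argument. Let $\ell_j\in\mathbb F_2[t_1,\dots,t_N]$ be the sum of those $t_i$ for which $g_j$ is odd in argument $i$. If $\prod_j\ell_j$ is not in the ideal $(t_1^q,\dots,t_N^q)$, then the $g_j$ have a common zero.
2. **Tverberg's theorem** (Tverberg, 1966). A family of at least $k(D+1)$ points of $\mathbb R^D$ can be split into $k$ parts whose convex hulls have a common point.
3. **Colourful Carathéodory theorem** (Bárány, 1982). If each of at least $D+1$ subsets of $\mathbb R^D$ has $0$ in its convex hull, then one point can be chosen from each so that $0$ lies in the convex hull of the chosen points.

The use of Tverberg's theorem to equalise compressions follows Knill, Laflamme and Viola (2000). Applying the colourful theorem to group orbits is an idea of Sarkaria (1992).

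### S2.1 Removing the odd terms

For unit vectors $u_1,\dots,u_N$ and $G\sim\mathcal N(0,\mathcal V)$, put
$$
T_{ijkl}=\operatorname{Cov}(u_i^\top Gu_j,\ u_k^\top Gu_l).
$$
Consider the inner products $\langle u_i,u_j\rangle$ for $i<j$, together with those $T_{ijkl}$ in which some index occurs an odd number of times. Take each $T_{ijkl}$ once, up to the symmetries $T_{ijkl}=T_{jikl}=T_{klij}$.

Each of these functions is even or odd in every argument, and odd in at least one. A given index occurs in at most $N^2(N+1)/2+N-1<q$ of them. The product of the associated linear forms is therefore a nonzero polynomial of degree less than $q$ in each variable. By the first result, the functions have a common zero. This is an orthonormal $N$-frame with
$$
Q_U(H)=\sum_ic_iH_{ii}^2+\sum_{i\ne j}\big(a_{ij}H_{ii}H_{jj}+b_{ij}H_{ij}^2\big),
\tag{S2}
$$
where $a_{ij}$ and $b_{ij}$ are symmetric in $i,j$.

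### S2.2 Equalising the coefficients between groups

Given probability vectors $x^\beta$ with disjoint supports, *merge* the frame into the vectors $\sum_i(x_i^\beta)^{1/2}u_i$. Substitution shows that the new frame is orthonormal and again satisfies (S2), with
$$
(a'_{\beta\delta},b'_{\beta\delta})=\sum_{i,j}x_i^\beta x_j^\delta\,(a_{ij},b_{ij}),\qquad\beta\ne\delta.
\tag{S3}
$$

Divide the $N$ vectors into $n$ groups of size $2nm^2$, and reduce the groups to size $m$ one after another, as follows. To each index $j$ of the current group, attach the list of pairs $(a_{ij},b_{ij})$, where $i$ runs over the earlier, already reduced, groups. This list has at most $2(n-1)m$ real entries. By Tverberg's theorem and (S3), the current group can be merged into $m$ vectors with identical lists. At the end, whenever $i$ lies in an earlier group than $j$, the pair $(a_{ij},b_{ij})$ depends only on $i$ and on the group of $j$.

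Next attach to each index $i$ its coefficients with the later groups, which amount to at most $2(n-1)$ numbers. Since $m=2np$, Tverberg's theorem lets us merge each group into $p$ vectors on which these numbers agree. By (S3), this preserves the property obtained in the first pass.

We now have mutually orthogonal orthonormal $p$-frames $U_1,\dots,U_n$ whose between-group coefficients $(a_{\beta\delta},b_{\beta\delta})$ depend only on the two groups.

### S2.3 Cancelling the within-group terms

For a probability vector $x\in\mathbb R^n$ and $O_1,\dots,O_n\in\mathrm O(p)$, the frame $U=\sum_\beta x_\beta^{1/2}U_\beta O_\beta$ is orthonormal. The $(\beta,\delta)$ block of $UHU^\top$ in the frames $U_1,\dots,U_n$ is $(x_\beta x_\delta)^{1/2}O_\beta HO_\delta^\top$. Hence (S2) gives
$$
Q_U(H)=\sum_\beta x_\beta^2\,Q_{U_\beta}(O_\beta HO_\beta^\top)
+\sum_{\beta\ne\delta}x_\beta x_\delta\big\{a_{\beta\delta}(\operatorname{tr}H)^2+b_{\beta\delta}\operatorname{tr}H^2\big\}.
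\tag{S4}
$$

The quadratic forms on $\mathbb S^p$ form a space of dimension $n$. The $\mathrm O(p)$-invariant forms are spanned by $\operatorname{tr}H^2$ and $(\operatorname{tr}H)^2$, so the quotient by them has dimension $n-2$. In this quotient, each compact orbit $\{Q_{U_\beta O}:O\in\mathrm O(p)\}$ has Haar mean zero, and thus has $0$ in its convex hull.

The colourful Carathéodory theorem provides $O_1,\dots,O_n$ and a probability vector $\lambda$ such that $\sum_\beta\lambda_\beta Q_{U_\beta O_\beta}$ is invariant. Take $x_\beta$ proportional to $\lambda_\beta^{1/2}$. Then (S4) becomes
$$
Q_U(H)=b\operatorname{tr}H^2+a(\operatorname{tr}H)^2
$$
for some constants $a$ and $b$. Positive definiteness forces $b>0$ and $a/b>-1/p$. Hence $\mathcal V_U=\mathcal E_{\sqrt b\,I,\;a/b}$ is elliptical. ∎
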